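# THE HIDDEN OBJECTIVE OF GREEDY-PROMPT TOURNAMENTS IN A HIGH-DIMENSIONAL MODEL OF RLVR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A greedy-prompt tournament updates a policy with the one sampled gradient that best aligns with the rest of its batch. It has been reported to beat batch averaging in reinforcement learning with verifiable rewards (RLVR), even after a normalization meant to cancel its step-size advantage. The origin of this "orthogonal steering" was left open. We derive the vanishing-step limit of the sampled algorithm in a high-dimensional model. The logits are the sum of an arbitrary smooth finite-window network and a linear function of $d$ Gaussian nuisance features, and the verifier reads boundedly many tokens. We let $d$, and then the response length, grow. For REINFORCE with rewards $\pm1$ and tasks of equal entropy, the limit is a time change of gradient ascent on $J\,\Gamma^{\beta}$, where $J$ is the expected reward and $\Gamma$ is the token-level Gini entropy. We compute $\beta$ exactly. With $B$ prompts and $G$ rollouts it grows like $(\log B)/G$, and normalization lowers it by less than $1/G$. A general formula covers unequal entropies, arbitrary group advantages, and every symmetric scale-invariant rule that selects by inner products between candidates. In a tabular instance with $\beta>0$, negative optimal reward, and correct initial token preferences, the limit flow dominates policy gradient at all times and converges exponentially. Every flow that selects among exact task gradients at a bounded learning rate has gap $\Omega(1/t)$ there. If the optimal reward is instead positive, the limit flow never approaches it.

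## 1 INTRODUCTION

Reinforcement learning with verifiable rewards (RLVR) estimates one policy gradient per prompt and usually averages the estimates [Shao et al., 2024]. A growing family of methods keeps only the samples whose gradients align with a reference direction [Xia et al., 2024; Wang et al., 2024; Yang et al., 2026]. Anonymous [2026] take this idea to its extreme. From $B$ prompts with $G$ rollouts each, they form estimates $g_1,\dots,g_B$ with mean $\bar g$ and commit only the winner of a leave-one-out tournament:

$$\theta\leftarrow\theta+\eta\,g_I,\qquad I\in\arg\max_i\sum_{j\ne i}\langle g_i,g_j\rangle. \tag{1}$$

On an 8B language model, this rule beat batch averaging. It kept most of its lead when the step was multiplied by $\|\bar g\|^2/\langle g_I,\bar g\rangle$, a factor meant to remove the winner's extra progress along the population gradient. Those authors idealize the tournament as a *greedy flow* over exact prompt gradients. They prove that this flow dominates gradient flow under assumptions that make the winner's orthogonal component helpful. Two questions remain: (1) why should a winner chosen for its parallel component have a useful orthogonal component? and (2) does the effect come from RLVR or from high dimension?

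We answer both questions in a high-dimensional model by analyzing the sampled algorithm itself. In the simplest case, with rewards $\pm1$ and tasks of equal entropy, the network parameters $\omega$ follow

$$\dot\omega=\nabla J+\beta\,J\,\nabla\log\Gamma=\Gamma^{-\beta}\,\nabla\big(J\,\Gamma^{\beta}\big). \tag{2}$$

Here $J$ is the expected reward, $\Gamma$ is the mean Gini entropy per token, and $\beta$ is an explicit constant that is positive at the batch sizes used in the experiments. The steering is thus an entropy force whose sign is the sign of the mean reward.

The mechanism uses both high dimension and the structure of policy gradients. High-dimensional gradients are nearly orthogonal, so the scores in Eq. 1 are mostly noise. In a large batch, the top score tends to go to a candidate with a large norm. The norm of a REINFORCE gradient measures how surprising its tokens were. The tournament therefore reinforces unusually surprising responses with the sign of their reward. While most rewards are $-1$, it suppresses these responses and the policy sharpens. For responses of length $H$, this selection bias has order $H^{-1/2}$. It multiplies gradient noise of order $H^{1/2}$, so the product is as large as the true gradient.

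Our contributions are as follows:

- **The limit of inner-product selection.** For policies with many Gaussian nuisance features, Sec. 3 reduces every symmetric scale-invariant inner-product rule to a lottery on gradient norms. For smooth finite-window networks, local verifiers, and long responses, Sec. 4 gives the resulting flow with error bounds and proves that the iterates follow it on bounded time intervals.
- **The hidden objective.** For rewards $\pm1$ and equal entropies, we obtain Eq. 2 and compute $\beta$ for the raw and normalized tournaments. Normalization lowers $\beta$ by exactly $(1-1/B)/G$, which for large $B$ leaves most of the force in place.
- **Global dominance and its failure.** In a tabular instance, Sec. 5 proves all-time dominance and exponential convergence when the optimal reward is negative and the initial preferences are correct. No steering condition is assumed. The same force locks in confident mistakes, and it prevents convergence to a positive optimal reward.

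Sec. 6 compares the coefficients with the measurements of Anonymous [2026].

## 2 PRELIMINARIES

**Preliminaries and Related Work.** We treat RLVR as a contextual bandit and compare algorithms on the cumulative-learning-rate clock of Anonymous [2026]. Norms are Euclidean or operator norms, and $\Phi$ is the standard normal distribution function. App. A reviews gradient-based selection [Xia et al., 2024; Yang et al., 2026; Fan et al., 2026], entropy effects in RLVR [Agarwal et al., 2025; Shao et al., 2025; Park et al., 2025; Chen et al., 2025], and the classical tools that we use.

## 3 THE SAMPLED TOURNAMENT IN HIGH DIMENSION

**The Policy.** Fix $B\ge3$, $G\ge1$, and a finite vocabulary $\mathcal V$ with at least two tokens. Responses lie in $\mathcal V^H$ with $H\ge\max\{G,4\}$. A prompt consists of a task $x\sim d_0$ and independent features $\xi_{s,a}\sim N(0,I_d)$, $d\ge2$, one for each prefix $s$ and token $a$. For $\theta=(\omega,\nu)\in\mathbb R^k\times\mathbb R^d$,

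$$\pi_\theta(a\mid x,\xi,s)\ \propto\ \exp\big(f_\omega(x,s,a)+\langle\nu,\xi_{s,a}\rangle\big). \tag{3}$$

The network $f_\omega$ is differentiable in $\omega$ and otherwise arbitrary. The block $\nu$ is trained together with $\omega$ and starts at zero. It represents the many directions that affect the logits of one prompt but carry nothing reusable. It makes the candidate gradients nearly orthogonal to each other and to their expectation, in line with the diagnostics of Anonymous [2026].

The reward $R(x,y)$ takes values in a fixed finite set. Let $J_x(\theta)$ be the expected reward on task $x$, averaged over $\xi$, and let $J=\mathbb E_xJ_x$. A function written with argument $\omega$ is evaluated at $\nu=0$.

**The Candidates.** Each step draws $B$ independent prompts. For each, we sample independent responses $y_1,\dots,y_G$ and compute advantages $A_1,\dots,A_G$ by a fixed function of the $G$ rewards. REINFORCE uses $A_\alpha=R(x,y_\alpha)$. The candidate gradient is

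$$g=\frac1G\sum_\alpha A_\alpha\nabla_\theta\log\pi_\theta(y_\alpha\mid x,\xi)=\sum_{s,a}c_{s,a}\,\big(\nabla f_\omega(x,s,a),\ \xi_{s,a}\big), \tag{4}$$

where

$$c_{s,a}=A(sa)-\pi_\theta(a\mid x,\xi,s)\,A(s),\qquad A(s)=\frac1G\sum_{\alpha:\ y_\alpha\text{ begins with }s}A_\alpha. \tag{5}$$

Put $\sigma^2=\sum_{s,a}c_{s,a}^2$. We call $\tau=G\sigma^2/H$ the *loudness* of the candidate.

**Selection Rules.** A *selection rule* is a measurable map $p$ from the off-diagonal inner products $(\langle g_i,g_j\rangle)_{i<j}$ to probability vectors on $\{1,\dots,B\}$. It must commute with relabeling the candidates and be invariant under positive scaling of its input. The tournament in Eq. 1, with uniform tie-breaking, is one example. Uniform selection and a uniform draw from the top few scores are others.

Given $I\sim p$, the *raw* update is $U=g_I$ and the *normalized* update is

$$U=q_Ig_I,\qquad q_i=\frac{\|\bar g\|^2}{\langle g_i,\bar g\rangle}. \tag{6}$$

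With the tournament and REINFORCE, these are Algorithms 1 and 2 of Anonymous [2026]. So that expectations exist, we reset $q_i$ to zero if it is undefined or $|q_i|>d$. Thm. 2 shows that this truncation does not affect the iterates. The *drift* is $v(\theta)=\mathbb E\,U$.

### 3.1 The Loudness Lottery

Let $(Z_{jl})_{j<l}$ be independent standard Gaussians, with $Z_{lj}=Z_{jl}$. For $\tau=(\tau_1,\dots,\tau_B)$ with mean $\bar\tau$, define

$$W_i(\tau)=\mathbb E\,p_i\Big(\big(\sqrt{\tau_j\tau_l}\,Z_{jl}\big)_{j<l}\Big)\times\begin{cases}1&\text{(raw)},\\ \bar\tau/\tau_i&\text{(normalized)},\end{cases} \tag{7}$$

with $W_i(\tau)=0$ when $\tau_i=0$.

**Theorem 1** (Selection by Loudness). *Fix $\theta$ and a unit vector $e$ with $\nu=\|\nu\|e$. Let $u_i$ be the projection of $g_i$ onto $\mathbb R^k\times\mathbb Re$. Let $\mathcal F$ be generated by the tasks, the responses, and the numbers $\langle e,\xi_{s,a}\rangle$ of all $B$ prompts. Put*

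$$\Lambda=1+\max_{i:\ \sigma_i>0}\frac{\|u_i\|^2+\max_j\sigma_j^2}{\sigma_i^2},$$

*with $\Lambda=1$ if all $\sigma_i$ vanish. For the policy in Eq. 3 and every selection rule, raw or normalized,*

$$\Big\|\mathbb E[U\mid\mathcal F]-\sum_iW_i(\tau)\,u_i\Big\|\le\frac{C_B\Lambda^7}{\sqrt d}\max_i\|u_i\|, \tag{8}$$

*where $C_B$ depends only on $B$.*

The laws of $\Lambda$ and $\|u_i\|$ depend on $\nu$ only through $\|\nu\|$ and do not depend on $d$. In the limit, therefore, the weight of a candidate is determined by the loudness values alone. Our proof in App. B compares the off-diagonal Gram entries with independent Gaussians in total variation. The normalization is governed by the diagonal entries, which is why it becomes the norm ratio $\bar\tau/\tau_i$.

## 4 THE HIDDEN OBJECTIVE

**Our Formal Assumptions.** Let $\Omega\subset\mathbb R^k$ be a closed ball.

**Assumption 1** (Smooth Network). *The logits are twice continuously differentiable in $\omega$, and $|f_\omega|,\|\nabla f_\omega\|,\|\nabla^2f_\omega\|\le K$ for all $\omega\in\Omega$ and all $x,s,a$.*

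**Assumption 2** (Finite Window and Local Verifier). *For some $m\ge1$, the logit $f_\omega(x,s,a)$ depends on $s$ only through its length and its last $m$ tokens. For each $x$, the reward depends on at most $m$ positions of the response.*

**Interpretation.** The network sees the whole task and may have any architecture. The verified positions play the role of a final answer and may depend on the task. Constants $c,C>0$ depend only on $K,m,|\mathcal V|,B,G$, the reward set, and the advantage function. In particular, they do not depend on $k$, $H$, or $d$. Subscripts indicate further dependence.

**The Limit Field.** At $\nu=0$, let $\pi_h$ be the next-token distribution at position $h$. The *Gini entropy* of task $x$ is

$$\Gamma_x(\omega)=\frac1H\sum_{h=1}^H\mathbb E\big[1-\|\pi_h\|^2\ \big|\ x\big]. \tag{9}$$

For one rollout group, let $\hat g$ be the $\omega$-component of $g$, and put $Q=\frac1G\sum_\alpha A_\alpha^2$ and $S=\frac1G\sum_\alpha A_\alpha^3$. Averaging over $B-1$ independent rival groups, define

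$$w(\lambda)=B\,\mathbb E\,W_1\big(\lambda,\,Q_2\Gamma_{x_2},\dots,Q_B\Gamma_{x_B}\big),\qquad\lambda>0. \tag{10}$$

This function is smooth in $\lambda$ and also depends on $\omega$. We write $w'$ for its derivative in $\lambda$ and set

$$\bar v(\omega)=\mathbb E\big[w(Q\Gamma_x)\,\hat g\big]+\frac1G\,\mathbb E\big[w'(Q\Gamma_x)\,S\,\nabla\Gamma_x\big], \tag{11}$$

where groups with $Q=0$ contribute zero. The first term reweights the usual update. The second is an entropy force driven by the third moment of the advantages.

**Theorem 2** (The Flow of the Sampled Algorithm). *Under Assumptions 1–2, the following hold for every selection rule, raw or normalized.*

*(a) The field $\bar v$ is bounded by $C$ and $C$-Lipschitz on $\Omega$, and for $\omega\in\Omega$,*

$$\big\|v(\omega,0)-(\bar v(\omega),0)\big\|\le C\big(H^{-1/2}+\sqrt{H/d}\big). \tag{12}$$

*(b) Let $\bar\omega_t\in\Omega$ solve $\dot\omega=\bar v(\omega)$ on $[0,T]$ and stay at distance at least $1$ from $\partial\Omega$. There is a constant $C_T$ with the following property. Fix $H>C_T^2$ and $\gamma>1$, and iterate $\theta_{n+1}=\theta_n+\eta U_n$ from $(\bar\omega_0,0)$ with $\eta=d^{-\gamma}$. With probability tending to one as $d\to\infty$,*

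$$\max_{n\le T/\eta}\Big(\|\theta_n-(\bar\omega_{n\eta},0)\|+|J(\theta_n)-J(\bar\omega_{n\eta})|\Big)\le C_TH^{-1/2}, \tag{13}$$

*and no nonzero update is truncated. Batch SGD, $U=\bar g$, satisfies Eq. 13 with the field of raw uniform selection.*

Our proof in Apps. C–D expands the lottery weights to first order in the fluctuations of loudness. The loudness of a response is proportional to its Brier score. Because this scoring rule is proper, its covariance with the policy's score function is exactly the gradient of the Gini entropy.

**REINFORCE with Signed Rewards.** We now specialize to the estimator and the correctness rewards used by Anonymous [2026]. Let $M_B$ be the maximum of $B$ independent standard Gaussians.

**Theorem 3** (Reward Times a Power of Entropy). *Suppose that Assumptions 1–2 hold and $A_\alpha=R(x,y_\alpha)\in\{-1,1\}$.*

*(a) For every selection rule,*

$$\bar v=\mathbb E_x\Big[w(\Gamma_x)\nabla J_x+\tfrac1G\,w'(\Gamma_x)\,J_x\nabla\Gamma_x\Big]. \tag{14}$$

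*For the raw tournament, $w'>0$ whenever $\sup_x\Gamma_x<(B-3)\inf_x\Gamma_x$.*

*(b) Suppose that $\Gamma_x=\Gamma$ on $\Omega$ for all $x$. Then $\bar v$ is the field in Eq. 2, and $J\Gamma^\beta$ is nondecreasing along its flow. The constant $\beta$ depends only on $B$, $G$, the rule, and whether the update is normalized.*

*(c) In (b), raw uniform selection has $\beta=0$, and the two tournaments have*

$$\beta_{\rm raw}=\frac{B-4}{2G(B-2)}\big(\mathbb EM_B^2-1\big),\qquad\beta_{\rm norm}=\beta_{\rm raw}-\frac{1-1/B}{G}. \tag{15}$$

*In particular, $\beta_{\rm raw}$ has the sign of $B-4$, and both constants are $(1+o(1))(\log B)/G$ as $B\to\infty$.*

The proof is in App. E. The tabulated value $\mathbb EM_{32}\approx2.07$ gives $\mathbb EM_B^2>4$ for $B\ge32$, so both constants are positive in that range.

Under the condition in (a), each task with accuracy below one half contributes a force that lowers its own entropy. Each task above one half contributes a force that raises it. The effect requires no information from the verifier. If every response receives reward $-1$, all exact gradients vanish, so every flow built from them stands still. In case (b), the tournament nevertheless performs gradient descent on $\beta\log\Gamma$. Changing the constant reward to $+1$ reverses the motion.

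## 5 GLOBAL DOMINANCE AND ITS FAILURE

**A Tabular Instance.** Let $\mathcal V=\{0,1\}$ and let $H$ be a multiple of $k$. The positions cycle through $k$ skills. At a position of skill $j$, the network assigns logit $\omega_j$ to token $1$ and logit $0$ to token $0$. Write $\pi^j=1/(1+e^{-\omega_j})$ and $\kappa_j=\pi^j(1-\pi^j)$.

A task names a skill and a possibly empty set of accepted tokens. The reward is $+1$ if the last token of that skill is accepted, and $-1$ otherwise. Assume that, for every skill, the accepted set is $\{1\}$ more often than it is $\{0\}$. Then

$$J=J^*-\sum_j\mu_j(1-\pi^j)\quad\text{with all }\mu_j>0,\qquad\Gamma_x=\Gamma=\frac2k\sum_j\kappa_j.$$

The optimal reward $J^*$ is negative exactly when the best attainable accuracy is below one half. Assumptions 1–2 hold on every ball, and Eq. 2 becomes

$$\dot\omega_j=\mu_j\kappa_j-\beta J\,\frac{\kappa_j}{\sum_l\kappa_l}\tanh\frac{\omega_j}2. \tag{16}$$

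Write $\omega(t)$ for its solution and $\omega^{(e)}(t)$ for gradient flow from the same point.

An *exact-gradient flow* is an absolutely continuous path with $\dot\omega\in\lambda\,\mathrm{conv}(\{\nabla J_x(\omega)\}_x\cup\{0\})$ almost everywhere, for some constant $\lambda>0$. This class contains the vanilla, greedy, and normalized greedy flows of Anonymous [2026] for the returns $J_x$. It also contains every other task curriculum run at a bounded learning rate.

**Theorem 4** (Dominance, Lock-In, and Ceiling). *In the tabular instance, let $\beta>0$.*

*(a) Gradient flow satisfies $J\to J^*$ from every initial point. Every exact-gradient flow has $J^*-J=\Omega(1/t)$.*

*(b) If $J^*<0$ and all $\omega_j(0)>0$, then*

$$J(\omega(t))>J(\omega^{(e)}(t))\ \text{ for all }t>0,\qquad\lim_{t\to\infty}\frac1t\log\big(J^*-J(\omega(t))\big)=-\frac{\beta|J^*|}{k}. \tag{17}$$

*(c) If $J^*<0$, there is an $M>0$ such that no coordinate ever changes sign when $\min_j|\omega_j(0)|\ge M$. If in addition some $\omega_j(0)<0$, then $J(\omega(t))\le J^*-\mu_j/2$ for all $t$.*

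*(d) If $J^*>0$, then $\sup_tJ(\omega(t))<J^*$ from every initial point.*

App. F proves the theorem. In case (b), the limit of the sampled tournament converges exponentially, while the oracle that it was meant to approximate cannot beat $1/t$.

Dominance transfers to the algorithms. Fix $0<t_0<T$ and $B\ge32$, and take $H$ large. By Eqs. 13 and 17, in case (b) both tournaments are strictly ahead of batch SGD throughout $[t_0,T]$, with probability tending to one as $d\to\infty$.

## 6 COMPARISON WITH THE REPORTED EXPERIMENTS

**Ordering of the Runs.** We ran no experiments. Tab. 1 places Eq. 15 beside the measurements of Anonymous [2026], all of which have negative terminal reward. The coefficient has no fitted parameter, and the terminal reward increases with it. In particular, it places the normalized run with $B=64$ below the raw run with $B=32$.

| Method | $G\beta$ | Terminal reward | Consistency@32 | Majority vote@32 | Pass@32 |
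|---|---|---|---|---|---|
| Uniform | 0 | −0.521 | 39.2 | 43.1 | 64.6 |
| Batch SGD | 0 | −0.504 | 40.4 | 43.4 | 64.2 |
| Normalized, $B=64$ | 1.3 | −0.410 | 48.1 | 44.2 | 64.6 |
| Raw, $B=32$ | 1.6 | −0.390 | 47.2 | 44.7 | 63.6 |
| Raw, $B=64$ | 2.3 | −0.357 | 51.2 | 42.9 | 62.5 |
| Raw, $B=128$ | 2.9 | −0.340 | 51.9 | 42.5 | 60.0 |

Table 1: Coefficients from Eq. 15, with the monitor rewards and the macro averages of Tables 9, 11, and 12 in Anonymous [2026].

**Signs of Sharpening.** The tournaments make answers much more consistent, barely change majority-vote accuracy, and lose pass@32 at large $B$. This is the pattern expected from entropy reduction. Many differences between neighboring rows lie within the reported confidence intervals, and the runs do not satisfy our assumptions literally. The table is therefore only a consistency check.

## 7 CONCLUSIONS, DISCUSSIONS, AND LIMITATIONS

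**Conclusion.** In our model, orthogonal steering is a selection bias on rollout noise. For signed rewards and equal entropies, it replaces the objective $J$ by $J\Gamma^\beta$. In the tabular instance, this accelerates a weak policy whose preferences are already correct, and it holds back a strong one.

**Tests of the Mechanism.** The theory suggests three direct experiments. The tournament should still sharpen a model when every reward is set to $-1$. The entropy force should disappear from the raw tournament if the winner's rollouts are redrawn before the update. The effect should also depend on the advantage function. For a mixed group with success fraction $\hat p$, signed REINFORCE has $S=2\hat p-1$. Standardized GRPO advantages have $S=(1-2\hat p)/\sqrt{\hat p(1-\hat p)}$, which has the opposite sign.

**Limitations.** Our nuisance features are isotropic and independent across prefixes, and their dimension grows first. True alignment between prompts is invisible to the scores in this limit. Real networks may combine the entropy force with a real alignment gain, a regime that we do not analyze. We also assume a finite window and a fixed response length, and the single objective $J\Gamma^\beta$ requires equal entropies. The statements for $t\to\infty$ concern the limit flow, which the iterates are shown to follow only on bounded intervals.

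## A OTHER RELATED WORK

**Gradient Selection.** The closest work is Anonymous [2026], from which we take both algorithms and the question. Its theorems concern exact-gradient flows, so they do not conflict with ours. Xia et al. [2024], Wang et al. [2024], and Yang et al. [2026] justify alignment scores by local expansions of a validation objective. Yang et al. use cosine scores, which fall outside our class of rules. Fan et al. [2026] compute one-step selection gains for Gaussian candidate gradients. The force in Eq. 11 comes from the correlation between the noise in a gradient and the size of that noise, which is a third-moment effect. The preference of inner-product search for large norms is known in information retrieval [Liu et al., 2020].

**Entropy Effects.** Entropy minimization alone can improve reasoning accuracy [Agarwal et al., 2025], and so can uninformative rewards [Shao et al., 2025]. Park et al. [2025] and Chen et al. [2025] trace entropy changes under such rewards to clipping. Our algorithms use no importance-ratio clipping. Chung et al. [2021] show that baselines control commitment to deterministic policies at finite step sizes, even with unbiased gradients. Our force is a bias that persists at vanishing step size. Response-dependent weights are known to break invariance under reward shifts, for example under length normalization [Schwab, 2026]. The bound in Thm. 4(a) follows the idea of the softmax lower bound of Mei et al. [2020].

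**Tools.** We reprove a weak form of the Gaussian approximation of Wishart matrices [Bubeck et al., 2016] and of the coupling bound on martingale differences [Chazottes et al., 2007]. We also use the quadratic scoring rule [Brier, 1950] and the ODE method [Benaïm, 1999].

## B PROOFS: THE LOUDNESS LOTTERY

We prove Thm. 1. In this section, constants depend only on $B$ and on their subscripts. Put $d'=d-1$.

**The Gaussian Part.** The responses depend on $\xi$ only through $z_{s,a}=\langle e,\xi_{s,a}\rangle$. Given $\mathcal F$, the coefficients $c_{s,a}$ are fixed, and the components of the features orthogonal to $e$ remain independent standard Gaussians. Hence

$$g_i=u_i+\sigma_i\zeta_i,$$

where the $\zeta_i$ are independent standard Gaussian vectors in $\{0\}\times e^\perp$, independent of $\mathcal F$. If $\sigma_i=0$, then $g_i=u_i=0$ and $\zeta_i$ is an auxiliary variable.

Negating all the $\zeta_i$ preserves their law and the Gram matrix. The part of $U$ in $\{0\}\times e^\perp$ therefore has conditional mean zero. Reading $q_i=1$ in the raw case, we obtain

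$$\mathbb E[U\mid\mathcal F]=\sum_i\mathbb E[p_iq_i\mid\mathcal F]\,u_i. \tag{18}$$

**The Off-Diagonal Entries.** For $i<j$, write

$$\langle g_i,g_j\rangle=\sqrt{d'}\,\sigma_i\sigma_j\,(Y_{ij}+b_{ij}),\qquad Y_{ij}=\frac{\langle\zeta_i,\zeta_j\rangle}{\sqrt{d'}},$$

where $b_{ij}$ is $\mathcal F$-measurable and $|b_{ij}|\le\Lambda/\sqrt{d'}$. In any dimension at most $B^2$,

$$\mathrm{TV}\big(N(b,\Sigma),N(0,I)\big)\le C\big(\|b\|+\|\Sigma-I\|\big). \tag{19}$$

This follows from Pinsker's inequality and the Gaussian relative-entropy formula when $\|\Sigma-I\|\le1/2$, and is trivial otherwise.

Given $\zeta_1,\dots,\zeta_{j-1}$, the column $(Y_{ij})_{i<j}$ is a centered Gaussian with covariance $(\langle\zeta_i,\zeta_l\rangle/d')_{i,l<j}$. The expected distance of this matrix from $I$ is at most $C/\sqrt d$. Replace the columns $j=B,B-1,\dots,2$ in turn by independent standard Gaussians. Earlier columns are functions of $\zeta_1,\dots,\zeta_{j-1}$, so each replacement costs at most $C/\sqrt d$ in total variation. Applying Eq. 19 once more removes $b$ and gives $\mathrm{TV}(Y+b,Z)\le C\Lambda/\sqrt d$. By scale invariance,

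$$\Big|\mathbb E[p_i\mid\mathcal F]-\mathbb E_Z\,p_i\big((\sqrt{\tau_j\tau_l}Z_{jl})_{j<l}\big)\Big|\le C\Lambda/\sqrt d. \tag{20}$$

This proves the raw case.

**The Normalization.** Put

$$\epsilon=\max_{i,j}\big|\langle\zeta_i,\zeta_j\rangle/d'-\mathbf 1_{i=j}\big|+\Lambda/d'.$$

Then $|\langle g_i,g_j\rangle/d'-\mathbf 1_{i=j}\sigma_i^2|\le\epsilon\sigma_i\sigma_j$. Also $\mathbb E[\epsilon^n\mid\mathcal F]\le C_n\Lambda^nd^{-n/2}$ for every $n\ge1$. For $\sigma_i>0$, the untruncated multiplier has the form

$$q_i=\frac{\bar\tau/\tau_i+\epsilon_1}{1+\epsilon_2},\qquad|\epsilon_1|,|\epsilon_2|\le B\Lambda\epsilon.$$

On the event $\mathcal E=\{B\Lambda\epsilon\le1/2\}$, we get $|q_i|\le3\Lambda$ and $|q_i-\bar\tau/\tau_i|\le4B\Lambda^2\epsilon$. This event also forces $\Lambda^2\le d/(2B)$, so $3\Lambda\le d$ and no truncation occurs. Off $\mathcal E$, the truncated multiplier is at most $d$ in absolute value, and Markov's inequality gives

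$$\mathbb P(\mathcal E^c\mid\mathcal F)\le C_n\Lambda^{2n}d^{-n/2}\qquad(n\ge1). \tag{21}$$

Taking $n=3$ yields

$$\mathbb E\big[|q_i-\bar\tau/\tau_i|\ \big|\ \mathcal F\big]\le C\Lambda^3d^{-1/2}+C(d+\Lambda)\Lambda^6d^{-3/2}\le C\Lambda^7d^{-1/2}.$$

Together with Eqs. 18 and 20 and the bound $\bar\tau/\tau_i\le\Lambda$, this proves Eq. 8. ∎

For later use, taking $n=8$ gives $\mathbb E[q_i^4\mid\mathcal F]\le C\Lambda^{16}$. By Cauchy–Schwarz,

$$\mathbb E\big[\|U\|^2\mid\mathcal F\big]\le C\Lambda^8\max_i\big(\|u_i\|^2+d\sigma_i^2\big). \tag{22}$$

## C PROOFS: BASE PROPERTIES OF LOUDNESS

For a response $y$ with tokens $y_h$, define its Brier score $L=\sum_h\|\mathbf e_{y_h}-\pi_h\|^2\le2H$, where $\mathbf e_a$ is the indicator vector of token $a$. Eq. 5 can be written as

$$c=\frac1G\sum_\alpha A_\alpha c^\alpha, \tag{23}$$

where $c^\alpha_{s,\cdot}=\mathbf e_{y_{\alpha,h}}-\pi_\theta(\cdot\mid x,\xi,s)$ if $s=y_{\alpha,<h}$, and $c^\alpha_{s,\cdot}=0$ at all other prefixes. In particular, $\|c^\alpha\|^2=L_\alpha$.

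**Lemma 1** (No Accidental Cancellation). *Let $p_*$ be a lower bound on the token probabilities for a prompt. Then $\sigma\le C\sqrt H$. If $A(y)=0$ for all $y\in\mathcal V^H$, then $\sigma=0$. Otherwise, $\sigma\ge c\,p_*^G$. For a given task and given responses, which case occurs does not depend on $\theta$ or $\xi$.*

*Proof.* The upper bound follows from Eq. 23. In the first case, every $A(s)$ vanishes, so $\sigma=0$.

In the second case, some $y$ has $|A(y)|\ge c$, since $A(y)$ ranges over a fixed finite set. Let $s$ be the prefix of $y$ of length $H-G$. Iterating Eq. 5 shows that every full extension $y'$ of $s$ satisfies

$$|A(y')-\pi_\theta(y'\mid x,\xi,s)A(s)|\le G\sigma.$$

There are at least $2^G>G$ extensions, so one of them was not sampled. For that extension $A(y')=0$, which gives $|A(s)|\le G\sigma p_*^{-G}$. Taking $y'=y$ then gives $c\le2G\sigma p_*^{-G}$. ∎

For the next lemma, fix $x$, $\omega\in\Omega$, and $\nu=0$. We may take $p_*=e^{-2K}/|\mathcal V|$, and then $p_*\le\Gamma_x\le1$. For one response, write

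$$\ell=\sum_h\ell_h,\qquad\ell_h=\nabla_\omega\log\pi_h(y_h),\qquad N=L-H\Gamma_x,\qquad\chi_r=\mathbf 1\{R(x,y)=r\},$$

and let $P_x(r)=\mathbb E\chi_r$.

**Lemma 2** (Long Responses). *Under Assumptions 1–2:*

*(i) $\mathbb EN=0$ and $\mathbb E[\ell N]=H\nabla\Gamma_x$.*

*(ii) $\|\ell\|_{L^n}+\|N\|_{L^n}\le C_n\sqrt H$ for every $n\ge1$.*

*(iii) $\|\mathbb E[\chi_r\ell]\|+|\mathbb E[\chi_rN]|\le C$ and $\|\mathbb E[\chi_r\ell N]-P_x(r)H\nabla\Gamma_x\|\le C\sqrt H$.*

*(iv) The first two derivatives of $P_x(r)$ and $\Gamma_x$ in $\omega$ are bounded by $C$.*

*Proof.* **The Brier Identity.** Given $y_{<h}$, the mean of $\|\mathbf e_{y_h}-\pi_h\|^2$ is $1-\|\pi_h\|^2$. Thus $\mathbb EL=H\Gamma_x$, and differentiation gives $H\nabla\Gamma_x=\mathbb E[L\ell]+\mathbb E[\nabla L]$. The last term vanishes because

$$\nabla L=-2\sum_h(\nabla\pi_h)^\top(\mathbf e_{y_h}-\pi_h)$$

is a sum of martingale differences. Since $\mathbb E\ell=0$, this proves (i).

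**The Coupling Bound.** For a scalar or vector function $F(y)$, put $\Delta_hF=\mathbb E[F\mid y_{\le h}]-\mathbb E[F\mid y_{<h}]$. Let $\mathrm{osc}_j(F)$ be the largest change in $F$ caused by changing token $j$.

Take two prefixes that differ only in their last token, at position $h$. Continue them independently until their last $m$ tokens agree, and identically afterward. In each block of $m$ steps, they merge with probability at least $p_*^m$. They therefore differ at position $j\ge h$ with probability at most $C\rho^{j-h}$, for a constant $\rho<1$. Consequently,

$$\|\Delta_hF\|_\infty\le C\sum_{j\ge h}\rho^{j-h}\,\mathrm{osc}_j(F). \tag{24}$$

In particular, if $F$ depends on at most $2m+1$ positions, then

$$\sum_h\|\Delta_hF\|_\infty\le C\|F\|_\infty. \tag{25}$$

**Moments.** One token affects at most $m+1$ terms of $L$, so Eq. 24 gives $|\Delta_hL|\le C$. Both $\ell$ and $N=\sum_h\Delta_hL$ are thus martingales with bounded increments. A Hilbert-space martingale with $H$ increments of norm at most $C$ exceeds $\lambda$ in norm with probability at most $2e^{-\lambda^2/(2HC^2)}$ [Pinelis, 1994]. This proves (ii).

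**Decoupling the Reward.** For any martingale differences $X_h$,

$$\mathbb E\Big[\chi_r\sum_hX_h\Big]=\sum_h\mathbb E[\Delta_h\chi_r\,X_h].$$

By Eq. 25, this has norm at most $C\max_h\mathbb E\|X_h\|$. Taking $X_h=\ell_h$ and $X_h=\Delta_hL$ gives the first bound in (iii).

For the second bound, decompose

$$\ell N=V+\sum_h\Big(\Delta_hL\sum_{j<h}\ell_j+\ell_h\sum_{j<h}\Delta_jL\Big),\qquad V=\sum_h\ell_h\Delta_hL.$$

The terms in parentheses are martingale differences of expected norm at most $C\sqrt H$. They therefore contribute $O(\sqrt H)$ to $\mathbb E[\chi_r\ell N]$. By the finite window, $\ell_h\Delta_hL$ depends only on $y_{h-m},\dots,y_h$. Hence $\mathrm{osc}_j(V)\le C$, and Eq. 24 gives $\mathbb E\|V-\mathbb EV\|^2\le CH$. Since $\mathbb EV=\mathbb E[\ell N]=H\nabla\Gamma_x$, (iii) follows.

**Derivatives.** Let $F$ depend on at most $m$ positions and not on $\omega$, with $|F|\le1$. Then $\nabla\mathbb EF=\sum_h\mathbb E[\ell_h\Delta_hF]$ is bounded by Eq. 25. With $F_h=\ell_h\Delta_hF$,

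$$\nabla^2\mathbb EF=\sum_h\mathbb E\big[(\ell_h\ell_h^\top+\nabla\ell_h)\Delta_hF\big]+\sum_h\sum_{j<h}\mathbb E\big[\ell_j(\Delta_jF_h)^\top+(\Delta_jF_h)\ell_j^\top\big].$$

Here we used that $\ell_h$ and $\ell_h\ell_h^\top+\nabla\ell_h$ have mean zero given $y_{<h}$. The first sum is bounded by Eq. 25. The function $F_h$ depends on at most $2m+1$ positions, so the inner sum over $j$ is at most $C\|\Delta_hF\|_\infty$. Summing over $h$ gives a constant.

This covers $P_x(r)$. Each function $1-\|\pi_h\|^2$ depends on at most $m$ positions and has bounded first and second derivatives in $\omega$. The product rule then gives (iv) for $\Gamma_x$. ∎

## D PROOFS: THE LIMIT FLOW

We prove Thm. 2.

**Smoothness of the Weights.** Fix the set of indices with $\tau_i>0$. The expectation in Eq. 7 integrates a function bounded by one against a product of Gaussian densities with variances $\tau_j\tau_l$. Differentiating in the variables $\log\tau_i$ multiplies the density by fixed polynomials in the $Z_{jl}$. The expectation is therefore smooth in these variables, and its derivatives of each order are bounded by constants. In particular, $W_i$ and its first three derivatives are bounded by $C$ when the positive coordinates lie in $[c,C]$.

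**Concentration of Loudness.** Let $\nu=0$. The $e$-component of $u_i$ is $\sigma_i$ times a standard Gaussian independent of all tasks and responses. By this fact and exchangeability,

$$\mathbb E\sum_iW_i(\tau)u_i=(v_H(\omega),0),\qquad v_H=B\,\mathbb E[W_1(\tau)\hat g_1].$$

Let $D$ be the length of the longest prefix shared by two responses in the same group, with $D=0$ if $G=1$. Then $\mathbb P(D\ge j)\le C(1-p_*)^j$, and $|\langle c^\alpha,c^{\alpha'}\rangle|\le2(D+1)$ for $\alpha\ne\alpha'$. Put $\tau_i^0=Q_i\Gamma_{x_i}$. By Eq. 23,

$$\delta_i:=\tau_i-\tau_i^0=\frac1{GH}\sum_\alpha A_{i\alpha}^2N_{i\alpha}+O\Big(\frac{D+1}H\Big). \tag{26}$$

Lemma 2(ii) gives $\|\delta_i\|_{L^n}\le C_nH^{-1/2}$ and $\|u_i\|_{L^n}\le C_n\sqrt H$.

On $\{D\le H/2\}$, every response has at least $H/4$ steps at unshared prefixes. Each such step adds at least $A_\alpha^2p_*^2/G^2$ to $\sigma^2$. Thus, for each $i$, either $Q_i=0$ and $\tau_i=\tau_i^0=0$, or both $\tau_i$ and $\tau_i^0$ lie in $[c,C]$. On this event, $\Lambda\le C(1+\max_i\|u_i\|^2/H)$.

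The complementary event has probability at most $Ce^{-cH}$. There, Lemma 1 gives $W_1\le CH$ and $\Lambda\le C(H+\max_i\|u_i\|^2)$. Hence $\|\Lambda\|_{L^n}\le C_n$, and Thm. 1 yields

$$\|v(\omega,0)-(v_H(\omega),0)\|\le C\sqrt{H/d}. \tag{27}$$

**The Expansion.** On $\{D\le H/2\}$, Taylor's theorem gives

$$W_1(\tau)=W_1(\tau^0)+\sum_{i:\,Q_i>0}\partial_iW_1(\tau^0)\,\delta_i+O(\|\delta\|^2).$$

Multiply by $B\hat g_1$ and take expectations. The complementary event contributes an exponentially small error. The quadratic remainder contributes $O(H^{-1}\cdot H^{1/2})$, and so does the last term of Eq. 26. Three kinds of terms remain.

1. The constant term gives $\mathbb E[w(Q\Gamma_x)\hat g]$.
2. Consider $i\ne1$. By Lemma 2(iii), $\|\mathbb E[\varphi\hat g_1]\|\le C\|\varphi\|_\infty$ for every function $\varphi$ of the task and rewards of group 1. Conditional on the other groups, $\partial_iW_1(\tau^0)$ is such a function. This term is therefore $O(\mathbb E|\delta_i|)=O(H^{-1/2})$.
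3. The term $i=1$ is
$$\frac1{G^2H}\sum_{\alpha,\alpha'}\mathbb E\big[w'(Q\Gamma_x)A_\alpha A_{\alpha'}^2\,\ell_\alpha N_{\alpha'}\big].$$
Condition on $x$, sum over the finitely many reward vectors, and use the independence of the responses. By Lemma 2(iii), each expectation with $\alpha\ne\alpha'$ is $O(1)$. Each expectation with $\alpha=\alpha'$ equals $H\,\mathbb E[w'(Q\Gamma_x)A_\alpha^3\nabla\Gamma_x]+O(\sqrt H)$.

Adding the terms gives

$$\|v_H-\bar v\|\le CH^{-1/2}. \tag{28}$$

Eqs. 27 and 28 prove Eq. 12.

**Regularity of the Field.** Summing over the reward vectors $\mathbf r$ with $Q>0$,

$$\bar v=\frac1G\,\mathbb E_x\sum_{\mathbf r}\Big[w(Q\Gamma_x)\sum_\alpha A_\alpha\nabla P_x(r_\alpha)\prod_{\alpha'\ne\alpha}P_x(r_{\alpha'})+w'(Q\Gamma_x)\,S\,\nabla\Gamma_x\prod_\alpha P_x(r_\alpha)\Big].$$

The functions $w$ and $w'$ expand in the same way over the tasks and rewards of the rival groups. Every factor is bounded and Lipschitz in $\omega$, by Lemma 2(iv) and the smoothness of $W_1$. This completes part (a).

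**Away from $\nu=0$.** Now fix $H$ and let $\nu=\upsilon e$ with $0\le\upsilon\le1$. Let $z_*$ be the largest $|z_{s,a}|$ over all prompts, prefixes, and tokens. Its law depends on neither $d$ nor $\upsilon$, and all its exponential moments are finite.

Token probabilities are at least $ce^{-2z_*}$. By Lemma 1, every nonzero $\sigma_i$ is at least $ce^{-2Gz_*}$, so $\Lambda$ and $\|u_i\|$ are at most $C_He^{Cz_*}$.

Given the tasks and $z$, the mean of $\sum_iW_i(\tau)u_i$ is a finite sum over response arrays. In each summand, the set $\{i:\tau_i>0\}$ does not depend on $\upsilon$. The probability of the array, $u_i$, and $\log\tau_i$ on that set have $\upsilon$-derivatives bounded by $C_He^{Cz_*}$. The same then holds for $W_i$. Thus $\mathbb E\sum_iW_i(\tau)u_i$ is $C_H$-Lipschitz in $\upsilon$, and so is $J$. Thm. 1 and Eq. 22 give, uniformly for $\omega\in\Omega$ and $\|\nu\|\le1$,

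$$\|v(\omega,\nu)-(v_H(\omega),0)\|\le C_H\big(\|\nu\|+d^{-1/2}\big),\qquad\mathbb E\|U\|^2\le C_Hd. \tag{29}$$

**The Iterates.** Stop the iteration at step $\lfloor T/\eta\rfloor$ or when it first leaves $\Omega\times\{\|\nu\|\le1\}$. Up to and including that step,

$$\theta_n=\theta_0+\eta\sum_{j<n}v(\theta_j)+\mathcal M_n,$$

where $\mathcal M$ is a martingale. By Doob's inequality and Eq. 29, $\mathbb E\max_n\|\mathcal M_n\|^2\le4C_HT\eta d\to0$.

The $\nu$-component satisfies

$$\|\nu_n\|\le\eta C_H\sum_{j<n}\big(\|\nu_j\|+d^{-1/2}\big)+\|\mathcal M_n\|.$$

Grönwall's inequality gives $\max_n\|\nu_n\|\to0$ in probability. By Eqs. 28 and 29, the $\omega$-component of the drift is then within $CH^{-1/2}+o_{\mathbb P}(1)$ of $\bar v(\omega_n)$, uniformly in $n$. Since $\bar v$ is bounded and $C$-Lipschitz, a second application of Grönwall's inequality gives

$$\max_n\|\omega_n-\bar\omega_{n\eta}\|\le CTe^{CT}H^{-1/2}+o_{\mathbb P}(1).$$

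For a suitable $C_T$ and $H>C_T^2$, the probability of an early exit therefore tends to zero. The bound on $J$ follows from Lemma 2(iv) and $|J(\omega,\nu)-J(\omega,0)|\le C_H\|\nu\|$.

Eq. 21 with $n>2\gamma$ and a union bound over the $Td^\gamma$ steps rule out truncation. Finally, batch SGD has the same drift as raw uniform selection and no larger second moment, so the same argument applies to it. ∎

## E PROOFS: THE HIDDEN OBJECTIVE

We prove Thm. 3. Signed rewards give $Q=1$, $\mathbb E[S\mid x]=J_x$, and $\mathbb E[\hat g\mid x]=\nabla J_x$. Eq. 11 therefore becomes Eq. 14.

**Monotonicity.** In the Gaussian tournament of Eq. 7, give candidate 1 loudness $\lambda$ and its rivals loudness $\tau_2,\dots,\tau_B>0$. Almost surely, candidate 1 wins exactly when

$$X_i=\sum_{j\ne1,i}\sqrt{\tau_j}\,\big(\sqrt\lambda\,Z_{1j}-\sqrt{\tau_i}\,Z_{ij}\big)>0\qquad(i=2,\dots,B).$$

This Gaussian vector is nondegenerate. Indeed, its dependence on $(\sqrt{\lambda\tau_j}Z_{1j})_{j\ge2}$ is given by the invertible matrix $\mathbf 1\mathbf 1^\top-I$. With $\Sigma_{il}=\sum_{j\ne1,i,l}\tau_j$,

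$$\mathrm{Var}X_i=(\lambda+\tau_i)\sum_{j\ne1,i}\tau_j,\qquad\mathrm{Cov}(X_i,X_l)=\lambda\Sigma_{il}+\tau_i\tau_l\quad(i\ne l). \tag{30}$$

The derivative of the correlation of $X_i$ and $X_l$ in $\lambda$ has the sign of

$$\lambda\big[\Sigma_{il}(\tau_i+\tau_l)-2\tau_i\tau_l\big]+\tau_i\tau_l\big[2\Sigma_{il}-\tau_i-\tau_l\big].$$

For $\tau_j=\Gamma_{x_j}$, the hypothesis of (a) gives $2\Sigma_{il}>\tau_i+\tau_l$, so both brackets are positive.

We now use the identity of Plackett [1954]. For a nondegenerate centered Gaussian vector with unit variances, the derivative of the orthant probability in the $(i,l)$ correlation is a product of two factors. One is the density of that pair at $(0,0)$. The other is the probability that the remaining coordinates are positive, given that the pair equals $(0,0)$. Both factors are positive, so $w'>0$.

**Equal Entropies.** Put $w_0(\lambda)=BW_1(\lambda,1,\dots,1)$. Symmetry gives $w_0(1)=1$, and scale invariance gives $w(\lambda)=w_0(\lambda/\Gamma)$. Hence Eq. 14 is Eq. 2 with $\beta=w_0'(1)/G$. Along the flow,

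$$\frac{\mathrm d}{\mathrm dt}\big(J\Gamma^\beta\big)=\Gamma^{-\beta}\big\|\nabla(J\Gamma^\beta)\big\|^2\ge0.$$

**The Coefficients.** Raw uniform selection has $w_0\equiv1$. For the raw tournament, set all rival loudness values to one in Eq. 30. The vector $(X_i)$ then has the same law as

$$\Big(\sqrt{(B-3)\lambda+1}\;Z_1-\sqrt{\lambda+B-3}\;Z_i\Big)_{i=2}^B$$

for independent standard Gaussians $Z_1,\dots,Z_B$. Therefore

$$w_0(\lambda)=B\,\mathbb E\,\Phi\big(\sqrt{\varrho(\lambda)}\,Z_1\big)^{B-1},\qquad\varrho(\lambda)=\frac{(B-3)\lambda+1}{\lambda+B-3}.$$

We have $\varrho(1)=1$ and $\varrho'(1)=(B-4)/(B-2)$. The derivative of the $N(0,\varrho)$ density at $\varrho=1$ is $\frac12(z^2-1)\Phi'(z)$, and $B\Phi^{B-1}\Phi'$ is the density of $M_B$. Thus

$$w_0'(1)=\frac{B-4}{2(B-2)}\big(\mathbb EM_B^2-1\big).$$

Normalization multiplies $w_0(\lambda)$ by $(\lambda+B-1)/(B\lambda)$. At $\lambda=1$, this factor has value $1$ and derivative $-(1-1/B)$. This proves Eq. 15.

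Finally, integration by parts gives

$$\mathbb EM_B^2-1=B(B-1)\int z\,\Phi'(z)^2\,\Phi(z)^{B-2}\,\mathrm dz,$$

which is positive for $B\ge3$ because $\Phi$ is increasing. The asymptotic claim is the classical estimate $\mathbb EM_B^2\sim2\log B$. ∎

## F PROOFS: GLOBAL DOMINANCE AND ITS FAILURE

We prove Thm. 4. The field in Eq. 16 is smooth and bounded, so its solutions exist for all time. Put $\hat\kappa_j=\kappa_j/\sum_l\kappa_l$ and $T_j=\tanh(\omega_j/2)$. We use $\kappa_j\le e^{-|\omega_j|}$ and $\mathrm d\kappa_j/\mathrm d\omega_j=-\kappa_jT_j$. The function $F(z)=2z+2\sinh z$ is increasing and satisfies $F'(\omega_j)=1/\kappa_j$.

**Exact-Gradient Flows.** Gradient flow satisfies $\frac{\mathrm d}{\mathrm dt}F(\omega_j^{(e)})=\mu_j$. Every coordinate therefore tends to $+\infty$, and $J\to J^*$.

Every task has $|\partial_jJ_x|\le2\kappa_j\le2e^{-\omega_j}$. Along an exact-gradient flow, it follows that $e^{\omega_j(t)}\le e^{\omega_j(0)}+2\lambda t$. Hence

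$$J^*-J\ge\frac{\mu_1}{1+e^{\omega_1(0)}+2\lambda t},$$

which proves (a).

**Global Dominance.** Under the hypotheses of (b), $J<J^*<0$. Eq. 16 gives $\dot\omega_j>\mu_j\kappa_j$ whenever $\omega_j>0$, so all coordinates remain positive and $\frac{\mathrm d}{\mathrm dt}F(\omega_j)>\mu_j$. Thus $\omega_j(t)>\omega_j^{(e)}(t)$ for every $j$ and every $t>0$. Since $J$ is strictly increasing in each coordinate, the first claim in Eq. 17 follows. We also obtain $\omega_j\to\infty$, $T_j\to1$, and $J\to J^*$.

**The Exponential Rate.** Since $\sum_j\hat\kappa_j^2\ge1/k$,

$$\frac{\mathrm d}{\mathrm dt}\log\sum_j\kappa_j=-\sum_j\hat\kappa_jT_j\dot\omega_j\le-\beta|J|\sum_j\hat\kappa_j^2T_j^2\le-\frac{\beta|J^*|}k+o(1).$$

For positive coordinates, $J^*-J\le2\max_j\mu_j\sum_j\kappa_j$. This gives the upper bound on the limit in Eq. 17.

For the lower bound, summing Eq. 16 gives $\sum_j\dot\omega_j\to\beta|J^*|$. Hence $\min_j\omega_j\le(\beta|J^*|/k+o(1))t$. Since $J^*-J\ge\frac12(\min_j\mu_j)\,e^{-\min_j\omega_j}$, this completes (b).

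**Lock-In.** Choose $M$ so large that $\beta|J^*|e^M\tanh(M/2)>k\max_j\mu_j$. When every $|\omega_l|\ge M$, we have $\sum_l\kappa_l\le ke^{-M}$, and so

$$\frac{\mathrm d}{\mathrm dt}|\omega_j|\ge\kappa_j\Big(-\mu_j+\frac{\beta|J^*|e^M\tanh(M/2)}k\Big)>0.$$

This region is therefore invariant, and no sign changes. A negative coordinate has $1-\pi^j>1/2$, which proves (c).

**The Ceiling.** Let $J^*>0$. If $J(\omega(t))\le0$ for all $t$, then (d) holds. Otherwise, choose $t_0$ with $J(\omega(t_0))>0$, and let $\Psi_0>0$ be the value of $J\Gamma^\beta$ at $t_0$. By Thm. 3(b), for all $t\ge t_0$,

$$J^*\,\Gamma^\beta\ge J\,\Gamma^\beta\ge\Psi_0.$$

Since $1-\pi^j\ge\kappa_j$, it follows that

$$J^*-J\ \ge\ \frac k2\big(\min_j\mu_j\big)\,\Gamma\ \ge\ \frac k2\big(\min_j\mu_j\big)\Big(\frac{\Psi_0}{J^*}\Big)^{1/\beta}\qquad(t\ge t_0).$$

On $[0,t_0]$, the gap is continuous and positive, so it is also bounded away from zero. This proves (d). ∎
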